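\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{The price of distribution-free validity for covariate-assisted instrumental variable bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baseline covariates can narrow the Balke--Pearl bounds on the average treatment effect in a randomized trial with noncompliance. We ask how much of this narrowing can be certified by a confidence bound that relies only on the instrumental variable assumptions. We consider a binary instrument randomized with probability $1/2$, binary exposure and outcome, and $d\le n$ covariates. Excess length is evaluated in a Gaussian single-index model with a Lipschitz link, a margin condition of exponent one, near ties confined to a bounded range, and an index correlated with the outcome. At every interior link for which covariates improve the bound, the optimal excess length is of order $n^{-1/2}+d/(n\log n)$. One procedure attains this rate and has finite-sample coverage for all covariate distributions and nuisance functions. The direct and log-sum-exp intervals of \citet{levis} lose at least order $d/n$, whatever nuisance estimators are used. If the model is trusted and the link is $r$-smooth, $r\ge1$, the minimax rate for estimating the bound is $n^{-1/2}+\{d/(n\log n)\}^{(r+1)/2}$. Thus, in this model, the direct estimator can be polynomially suboptimal, but only a logarithmic improvement on $d/n$ is compatible with distribution-free validity.
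\end{abstract}

\section{Introduction}

When participants in a trial do not take their assigned treatment, the assignment can still serve as an instrumental variable (IV). It does not identify the average treatment effect (ATE), but it confines the ATE to the interval derived by \citet{balke}. Computing this interval within levels of baseline covariates and then averaging can make it much narrower. The appeal of such bounds is that they assume very little. An analyst would therefore like to use a covariate model to shorten a confidence interval without depending on that model for coverage.

The covariate-assisted lower bound is the mean of a maximum of eight regression functions. \citet{levis} proposed a direct estimator, which learns the maximizing function on one sample and evaluates it on another. They also proposed an interval based on log-sum-exp (LSE) smoothing. Under a margin condition of exponent one, their root-$n$ theory asks for nuisance errors of order $o(n^{-1/4})$. They conjectured that under a margin condition the direct estimator is rate-optimal, up to logarithms and higher-order influence function corrections (their Remark~1). They also left open how to tune the LSE interval for minimal length (their Section~5.4).

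There is a growing literature on functionals of this kind. \citet{luedtke}, \citet{semenova}, \citet{chen} and \citet{whitehouse} give sufficient conditions for root-$n$ inference, and the last of these treats Balke--Pearl bounds with ties. \citet{ponomarev} show that a suboptimal rule can yield a better lower confidence bound when the margin condition fails. Closest to our question, \citet{ji} use weak duality to obtain covariate-assisted bounds that stay valid in experiments however inaccurate the first stage is. Their bounds are tight when it is accurate enough. Validity there comes from evaluating a feasible dual solution, and the cost is the error made in learning that solution. An optimal value can sometimes be estimated well before an optimal rule can be learned, as \citet{kong} show in Gaussian linear models, but such estimators rely on the model. To our knowledge, it has not been determined whether a distribution-free interval must pay the cost of learning.

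In this paper, we answer this question for a randomized instrument, with length evaluated in the Gaussian single-index model of Section~\ref{sec:model}. For $d\le n$ covariates and a link of smoothness $r\ge1$, we obtain the following optimal worst-case rates, with matching upper and lower bounds.

\begin{center}
\begin{tabular}{lll}
\hline
Task & Optimal rate & Root-$n$ exactly when\\
\hline
Evaluating a learned rule & $n^{-1/2}+d/n$ & $d\lesssim \sqrt n$\\
Distribution-free confidence bound & $n^{-1/2}+d/(n\log n)$ & $d\lesssim\sqrt n\log n$\\
Estimation within the model & $n^{-1/2}+\{d/(n\log n)\}^{(r+1)/2}$ & $d\lesssim n^{r/(r+1)}\log n$\\
\hline
\end{tabular}
\end{center}

The middle row is our main result. Its lower bound holds separately at every interior link for which covariates improve the bound, however smooth the link is. Its upper bound certifies a value larger than any learned rule can attain in the worst case over the index, and it does so with no assumption on the covariates or the nuisance functions. The other two rows are benchmarks. They show that the conjecture of \citet{levis} holds for the best learned rule in this model when $r=1$, and fails when $r>1$.

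Several of our tools are borrowed. Approximating a non-smooth functional by one that has an unbiased estimator is due to \citet{lepski}; see also \citet{cai} and \citet{han}. Our unbiased estimator is a form of the Poisson estimator used in Monte Carlo computation \citep{beskos}. It deconvolves the error in an estimated index, as \citet{sawaya} do for link estimation, following \citet{fan}. Powers of $d/n$ like those in the last row arise for smooth functionals of a Gaussian mean \citep{koltchinskii}. Our lower bound uses the mixture method \citep{ingster} with a perturbation along a hidden direction, in the spirit of \citet{diakonikolas}. One-sided inference without smoothness goes back to \citet{donoho}, and limits on adaptive intervals to \citet{low}. We add two arguments. A thinning device makes the mixture method work even though the direction can be estimated consistently. A variance inequality shows that the extra noise from deconvolution is absorbed, under every distribution, by the conservativeness of the target.

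The paper proceeds as follows. Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:upper} constructs the optimal confidence bound. Section~\ref{sec:est} treats estimation within the model, and Section~\ref{sec:disc} discusses limitations. All proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Notation and Assumptions}

We observe $n\ge2$ independent copies of $O=(X,Z,A,Y)\sim\Pb$. Here $X\in\R^d$ with $1\le d\le n$, and the instrument $Z$, exposure $A$ and outcome $Y$ are binary. We write $|\cdot|$ for the Euclidean norm and $\Pb_n$ for the sample mean. Procedures may be randomized.

\begin{assumption}[Randomized instrument]\label{ass:iv}
$A=A(Z)$ and $Y=Y(A)$, where $Z\sim\mathrm{Bernoulli}(1/2)$ is independent of $(X,A(0),A(1),Y(0),Y(1))$.
\end{assumption}

Let $\mathcal M$ be the set of observed laws compatible with Assumption~\ref{ass:iv}. Put $\pi_{ya.z}(x)=\Pb(Y=y,A=a\mid X=x,Z=z)$. Beyond randomization, membership in $\mathcal M$ requires only that $\pi(X)$ lie in the polytope $\Pi$ of pairs of probability vectors with $\sum_y\max_z\pi_{ya.z}\le1$ for $a=0,1$ \citep{balke,bonet}.

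\subsection{Review: Balke--Pearl Bounds}

Define the affine functions
\begin{align*}
\theta_1&=\pi_{11.1}+\pi_{00.0}-1,&\theta_5&=\pi_{11.0}-\pi_{11.1}-\pi_{10.1}-\pi_{01.0}-\pi_{10.0},\\
\theta_2&=\pi_{11.0}+\pi_{00.1}-1,&\theta_6&=\pi_{11.1}-\pi_{11.0}-\pi_{10.0}-\pi_{01.1}-\pi_{10.1},\\
\theta_3&=-\pi_{01.1}-\pi_{10.1},&\theta_7&=\pi_{00.1}-\pi_{01.1}-\pi_{10.1}-\pi_{01.0}-\pi_{00.0},\\
\theta_4&=-\pi_{01.0}-\pi_{10.0},&\theta_8&=\pi_{00.0}-\pi_{01.0}-\pi_{10.0}-\pi_{01.1}-\pi_{00.1}.
\end{align*}
Let $\gamma=\max_j\theta_j$ and $\Delta_j=\gamma-\theta_j$. Let $j^*$ be a maximizer, and let $\Gamma$ be the gap between the two largest $\theta_j$. We view all of these as functions of $x$ through $\pi(x)$. The infimum of the ATE, $\E\{Y(1)-Y(0)\}$, over counterfactual laws compatible with $\Pb\in\mathcal M$ is
\[
\cL(\Pb)=\E\{\gamma(X)\}
\]
\citep[Theorem~1]{levis}. The bound that ignores covariates is $\max_j\E\{\theta_j(X)\}\le\cL(\Pb)$.

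Let $R_j$ be obtained from $\theta_j$ by substituting $2\cdot\one(Y=y,A=a,Z=z)$ for $\pi_{ya.z}$. Then $|R_j|\le2$ and $\E(R_j\mid X)=\theta_j(X)$.

\subsection{Validity, Excess Length, and the Working Model}\label{sec:model}

Fix $\beta\in(0,1/2]$. A lower confidence bound $\widehat\ell$ covers the ATE with probability at least $1-\beta$ whenever Assumption~\ref{ass:iv} holds if and only if
\[
\inf_{\Pb\in\mathcal M}\Pb\{\widehat\ell\le\cL(\Pb)\}\ge1-\beta .
\]
We then call $\widehat\ell$ \emph{valid}. Its \emph{excess length} at $\Pb$ is $\E\{\cL(\Pb)-\widehat\ell\}_+$. Upper confidence bounds follow by replacing $Y$ with $1-Y$ and changing sign, so we discuss only the lower endpoint.

For a unit vector $u$ and a link $F:\R\to\Pi$, let $\Pb_{u,F}\in\mathcal M$ be the law with
\[
X\sim N(0,I_d),\qquad \pi(x)=F(u^\top x).
\]
Write $U=u^\top X$, and regard $\theta_j,\Delta_j,\Gamma,j^*$ as functions of this index. Fix $r\ge1$ and $M\ge1$.

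\begin{assumption}[Smoothness]\label{ass:smooth}
Each coordinate of $F$ has derivatives bounded by $M$ up to order $\lceil r\rceil-1$. The last of these is H\"older with exponent $r-\lceil r\rceil+1$ and constant $M$.
\end{assumption}

\begin{assumption}[Margin condition]\label{ass:margin}
$\Pb\{\Gamma(U)\le y\}\le My$ for all $y\ge0$, and $\Gamma(t)\ge1/M$ for $|t|\ge M$.
\end{assumption}

\begin{assumption}[Prognostic index]\label{ass:signal}
$|\E(YU)|\ge1/M$.
\end{assumption}

Let $\mathcal F_r$ be the set of links satisfying Assumptions~\ref{ass:smooth}--\ref{ass:signal}, and let $\mathcal P_r=\{\Pb_{u,F}:|u|=1,\ F\in\mathcal F_r\}$. Note that $\mathcal P_r\subset\mathcal P_1$. These three assumptions are used to measure length and estimation error, never for coverage.

We call $F$ \emph{interior} if the closure of its range lies in the relative interior of $\Pi$. We call it \emph{informative} if $\cL>\max_j\E\{\theta_j(U)\}$, that is, if covariates strictly improve the bound. The first part of Assumption~\ref{ass:margin} is the margin condition of \citet{levis} for the lower bound, with exponent one. No larger exponent is possible at an informative Lipschitz link, since $\Gamma$ then has a zero and $\Pb\{\Gamma(U)\le y\}\gtrsim y$ for small $y$.

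\section{Limits on Inference with Covariate Information}\label{sec:lower}

\subsection{Motivating Illustration}\label{sec:example}

Let $f(t)=\tanh(t)/100$, and let $\eta$ be a function with $|\eta|\le|f|/2$. Listing cells in the order $ya=00,01,10,11$, consider the link
\begin{equation}\label{eq:example}
\pi_{\cdot\cdot.1}=(0.1,\ 0.5-f,\ 0.2,\ 0.2+f),\qquad
\pi_{\cdot\cdot.0}=(0.3,\ 0.2-\eta,\ 0.3,\ 0.2+\eta).
\end{equation}
All constraints defining $\Pi$ hold with room to spare, so the link is interior. We have $\theta_1=-0.5+f$ and $\theta_4=-0.5+\eta$, and the other six functions are below $-0.6$. Hence $\Gamma=|f-\eta|\ge|f|/2$, the maximizer switches from $4$ to $1$ at zero, and
\[
\cL=-0.5+\E\{f(U)\one(U>0)\}+\E\{\eta(U)\one(U<0)\}.
\]
Also $\E(YU)\ge\E\{Uf(U)\}/4>0$. So there is $M_0(r)$ such that, for $M\ge M_0(r)$, the link belongs to $\mathcal F_r$ whenever $\eta$ has $r$-H\"older norm at most one. The smallest of the eight Balke--Pearl upper-bound functions is separated from the others by at least $0.08$, so the margin condition also holds for the upper bound.

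Suppose the truth has $\eta=0$. The direction $u$ can be located only to within $\sqrt{d/n}$. A learned rule therefore chooses wrongly on a slab of that width, and loses order $d/n$. Now let $\eta$ oscillate near zero, with height and wavelength of order $h$. This can lower $\cL$ by order $h^2$. If $h$ is somewhat smaller than $\sqrt{d/n}$, the uncertainty about $u$ averages the oscillation away. A valid confidence bound cannot rule it out and must allow for it. The next two theorems make both statements precise for general links.

\subsection{Procedures Based on a Learned Rule}

A \emph{rule} is a map $w$ from $\R^d$ to the probability simplex in $\R^8$. Its value is $V(w)=\E\sum_jw_j(X)\theta_j(X)$, and its regret is $\Reg(w)=\cL-V(w)\ge0$. We call a statistic $\widehat\cL$ \emph{rule-based} if there is a data-dependent rule $\widehat w$ with $\E\widehat\cL\le\E V(\widehat w)$ for all $\Pb\in\mathcal M$.

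With the known instrument probability, the direct estimator of \citet{levis} has conditional mean $V(\widehat w)$ given the training data, where $\widehat w$ selects the estimated maximizer. Their LSE estimator with parameter $t$ has conditional mean $V(\widehat w)$ plus $1/t$ times the mean entropy of $\widehat w$, where $\widehat w$ is the softmax rule. Their interval subtracts $(\log8)/t$, which is at least this entropy term. The lower endpoints of both of their intervals are thus rule-based, for any nuisance estimators and any $t$ chosen from the training data. Cross-fitting preserves this property, because an average of rules is a rule.

\begin{theorem}\label{thm:rule}
Let $F\in\mathcal F_1$ be interior and informative, and let $2\le d\le n$. There is $c>0$, depending only on $F$, such that for every data-dependent rule $\widehat w$,
\[
\sup_{|u|=1}\Pb_{u,F}\{\Reg(\widehat w)\ge c\,d/n\}\ge1-e^{-cd}.
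\]
Consequently, every rule-based statistic satisfies $\sup_u\E_{u,F}(\cL-\widehat\cL)\gtrsim d/n$.
\end{theorem}

\subsection{Arbitrary Valid Procedures}

\begin{theorem}\label{thm:lower}
Let $F\in\mathcal F_1$ be interior and informative, and let $d\le n$. There is $c>0$, depending only on $F$, such that every valid $\widehat\ell$ satisfies
\[
\sup_{|u|=1}\E_{u,F}(\cL-\widehat\ell)_+\ \ge\ c\left(\frac1{\sqrt n}+\frac d{n\log n}\right).
\]
\end{theorem}

In Theorem~\ref{thm:lower}, the procedure may be tailored to $F$ and to the Gaussian design. Since $\cL(\Pb_{u,F})$ does not depend on $u$, the analyst may even have guessed the bound exactly. The excess length is purely the cost of certifying that guess. Taking $\beta=1/2$ shows that the result also covers, for large $n$, procedures whose uniform coverage at a conventional level is only asymptotic.

\begin{remark}\label{rem:margin}
For the link \eqref{eq:example} with $\eta=0$, and $M\ge M_0(1)$, the proof uses coverage only over $\mathcal P_1$. Assuming the margin condition and a Lipschitz single-index structure therefore does not reduce the cost.
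\end{remark}

\section{An Optimal Confidence Bound}\label{sec:upper}

\subsection{An Infeasible Bound}

Let $m=\lfloor n/6\rfloor$ and $\bar d=\max(d,\sqrt n\log n)$. For any $\Pb\in\mathcal M$, define
\[
\xi=YX\,\one(|X|^2\le4\bar d),\qquad b=\E\xi,\qquad S=\E(\xi\xi^\top),\qquad T=b^\top X .
\]
In the working model $T$ is a multiple of $U$. Outside it, $T$ is just some function of the covariates. We smooth in $T$ using two kernels.

\begin{lemma}\label{lem:kernel}
There are an even probability density $J\asymp(1+|t|)^{-4}$, an even Schwartz function $K$, and a constant $B$ with the following properties. We have $\int K=1$ and $|K|\le BJ$, and for all $k\ge1$,
\[
\textstyle\int t^kK(t)\,dt=0,\qquad|J^{(k)}|\le(B/2)^kJ,\qquad|K^{(k)}|\le B^kJ .
\]
\end{lemma}

Write $J_h=h^{-1}J(\cdot/h)$, and likewise $K_h$. The tuning constants are
\begin{equation}\label{eq:tuning}
\sigma^2=\frac{600}\beta,\qquad c_r=\frac1{2r+6},\qquad h^2=\frac{4\sigma^2B^2\bar d}{c_r\,m\log n},\qquad\tau=n^{-1/4}.
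\end{equation}
In this section we take $r=1$. Given a selector $\rho:\R\to\{1,\dots,8\}$, let
\[
w_j=\one(\rho=j)*J_h,\qquad q=1-\sum_jw_j^2,\qquad s(X)=\sum_jw_j(T)\Delta_j(X)+\tau q(T).
\]
The $w_j$ are nonnegative and sum to one, so the \emph{slack} $s$ is nonnegative. Moreover,
\[
\E\Big\{\sum_jR_jw_j(T)-\tau q(T)\,\Big|\,X\Big\}=\gamma(X)-s(X).
\]
If $b$ were known, averaging the quantity in braces would give a conservative estimate of $\cL$ under every $\Pb\in\mathcal M$. With a good selector, its bias in the working model would be of order $h^2$. Substituting an estimate of $b$, however, gives a rule-based statistic, to which Theorem~\ref{thm:rule} applies.

\subsection{Estimation \& Inference}

We instead estimate the weights without bias. Let $\mathcal G$ be the algebra of smooth functions $g:\R\to\R$ such that $\sup_t|g^{(k)}(t)|\le C_g^{k+1}$ for all $k\ge0$ and some $C_g$. Draw $N\sim\mathrm{Poisson}(m)$ and independent copies $\xi_1,\dots,\xi_N$ of $\xi$. For $g\in\mathcal G$, set
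\[
g^\sharp(x)=\sum_{k=0}^N\frac{g^{(k)}(0)}{m^k}\sum_{l_1<\dots<l_k}(x^\top\xi_{l_1})\cdots(x^\top\xi_{l_k}).
\]

\begin{lemma}\label{lem:poisson}
For $g\in\mathcal G$ we have $\E g^\sharp(x)=g(b^\top x)$. If $S\preceq\sigma^2I_d$, then for fixed $g_i\in\mathcal G$ and $x_i\in\R^d$,
\[
\Var\Big\{\sum_ig_i^\sharp(x_i)\Big\}\le\sum_{k\ge1}\frac{\sigma^{2k}}{m^kk!}\sum_{i,l}g_i^{(k)}(b^\top x_i)\,g_l^{(k)}(b^\top x_l)\,(x_i^\top x_l)^k .
\]
\end{lemma}

The estimated weights $w_j^\sharp(x)$ need not lie in $[0,1]$, which is how we escape Theorem~\ref{thm:rule}.

Take two disjoint parts of the data, each of size $3m$. In each part, $m$ observations are used for evaluation and are indexed by $i$. The other $2m$ supply the $\xi_l$, with a separate Poisson count for each part.

\begin{enumerate}
\item On the first part, compute $\widehat G_j(t)=m^{-1}\sum_iR_{ij}\{K_h(t-\cdot)\}^\sharp(X_i)$. For $|t|\le M$, let $\rho(t)$ be the smallest maximizer of $\widehat G_j(t)$ over $j$. Extend $\rho$ as a constant on each side of $[-M,M]$. If $N>2m$, take $\rho\equiv1$.

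\item On the second part, compute $\widehat W=m^{-1}\sum_i\big(\sum_jR_{ij}w_j-\tau q\big)^\sharp(X_i)$.

\item Let $\mathcal E$ be the event that the evaluation covariates of the second part satisfy
\[
\max_i|X_i|^2\le4\bar d,\qquad\max_{i\ne l}|X_i^\top X_l|\le5\sqrt{\bar d\log n},\qquad\Big\|\frac1m\sum_iX_iX_i^\top\Big\|_{\rm op}\le25 .
\]
Set $\widehat\ell_1=\widehat W-2\kappa/\sqrt n$ if $\mathcal E$ holds, the second Poisson count is at most $2m$, and $n\ge n_0$. Otherwise set $\widehat\ell_1=-1$.

\item Report $\widehat\ell=\max\{-1,\ \widehat\ell_1,\ \max_j\Pb_nR_j-\kappa/\sqrt n\}$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
There are $\kappa$ and $n_0$, depending only on $\beta$, such that the following hold for all $d\le n$.
\begin{enumerate}
\item[(i)] $\Pb\{\widehat\ell\le\cL(\Pb)\}\ge1-\beta$ for every $\Pb\in\mathcal M$.
\item[(ii)] For a constant $C$ depending only on $(\beta,M)$,
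\[
\sup_{\Pb\in\mathcal P_1}\E(\cL-\widehat\ell)_+\le C\left(\frac1{\sqrt n}+\frac d{n\log n}\right).
\]
If the link is not informative, the excess length is at most $C/\sqrt n$.
\end{enumerate}
\end{theorem}

Part (i) subtracts only a multiple of $n^{-1/2}$, although we do not bound the variance of $\widehat W$ by $C/n$. The reason this works is that every derivative of $w_j$ is bounded by a multiple of $w_j$ itself. When $\mathcal E$ holds and $S\preceq\sigma^2I_d$, this gives
\begin{equation}\label{eq:self}
\Var(\widehat W\mid\rho,X_1,\dots,X_m)\lesssim n^{-1}+n^{-1/8}\,\bar s^{\,2},\qquad\bar s=\frac1m\sum_is(X_i).
\end{equation}
Any noise beyond the parametric level is therefore small relative to the downward bias $\bar s$. Combining Theorems~\ref{thm:lower} and~\ref{thm:upper} gives a dichotomy.

\begin{corollary}
Fix an interior link $F\in\mathcal F_1$, and let $d\le n$. If $F$ is not informative, a valid bound can have excess length $O(n^{-1/2})$. If $F$ is informative, then
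\[
\inf_{\widehat\ell\ \mathrm{valid}}\ \sup_{|u|=1}\E_{u,F}(\cL-\widehat\ell)_+\asymp\frac1{\sqrt n}+\frac d{n\log n}.
\]
A single procedure, which depends on $F$ only through $M$, attains both rates.
\end{corollary}

\section{Estimation When the Working Model Is Trusted}\label{sec:est}

Coverage required the nonnegative kernel $J$, whose second moment cannot vanish. If the model is trusted, we may use $K$ instead. Use \eqref{eq:tuning} with the given $r$ and with $\beta=1/2$, compute $\rho$ as in Step~1, and let $v_j=\one(\rho=j)*K_h$. On the second part, compute
\[
\widetilde W=\frac1m\sum_i\Big(\sum_jR_{ij}v_j\Big)^\sharp(X_i).
\]
Let $\widetilde\cL$ be the projection of $\widetilde W$ onto $[-1,1]$, or zero if $N>2m$.

\begin{theorem}\label{thm:est}
Let $r\ge1$, $M\ge M_0(r)$ and $d\le n$. With constants depending only on $(r,M)$,
\[
\inf_{\widehat\cL}\sup_{\Pb\in\mathcal P_r}\E|\widehat\cL-\cL|\asymp\frac1{\sqrt n}+\left(\frac d{n\log n}\right)^{(r+1)/2},
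\]
and $\widetilde\cL$ attains this rate. If the infimum is restricted to rule-based statistics, the rate is $n^{-1/2}+d/n$.
\end{theorem}

For example, take $r=3$ and $d\asymp n^{3/4}$. The bound can then be estimated at rate $n^{-1/2}$. The direct estimator has worst-case error at least of order $n^{-1/4}$, and the best valid confidence bound has excess length of order $n^{-1/4}/\log n$.

\begin{remark}
We read the higher-order corrections in the conjecture of \citet{levis} as corrections to the estimated value of the learned rule. They do not reduce its regret, and here that value is already estimated without bias. On this reading, the margin condition alone does not make the direct estimator rate-optimal. The conjecture does not fix a model, and Theorem~\ref{thm:est} does not address the version for H\"older classes in fixed dimension.
\end{remark}

\section{Discussion}\label{sec:disc}

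We have determined how far intervals based on a learned rule can be improved without giving up distribution-free validity. In our working model, the term $d/n$ can be reduced by a factor of $\log n$ and by no more. Since $\sqrt{d/n}$ is the error in the index, the familiar $n^{-1/4}$ requirement on nuisance error is necessary here for valid root-$n$ inference, up to a factor of $\sqrt{\log n}$. This remains so when the bound itself can be estimated at the parametric rate.

Some limitations should be noted. Our constants are far from optimized, and the procedure is meant to establish a rate rather than to be used as it stands. Coverage is distribution-free, but the length calculations use Gaussian covariates, a single index and $d\le n$. We have also taken the instrument to be randomized. Optimal lengths for sparse or multiple indices, and for unknown instrument probabilities, are not settled by these results.

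\appendix

\section{Proofs of Results in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Preliminaries}\label{app:prelim}

For $F\in\mathcal F_1$, the gap $\Gamma$ is Lipschitz and its zeros lie in $[-M,M]$. If it has $k$ distinct zeros, then $\Pb\{\Gamma(U)\le y\}\ge c(M)ky$ for all small $y$. By Assumption~\ref{ass:margin}, $k$ is bounded in terms of $M$. Thus $j^*$ is piecewise constant, with a bounded number of pieces.

In the rest of this appendix, $F$ is interior and informative, and constants may depend on $F$. There are then $t_0\in\R$, $a_0\in(0,1]$ and $j_-\ne j_+$ such that the unique maximizer is $j_-$ on $[t_0-a_0,t_0)$ and $j_+$ on $(t_0,t_0+a_0]$.

\emph{Directions.} Fix a unit vector $u_0$. For $d\ge2$ there is a set $\mathcal V$ of unit vectors orthogonal to $u_0$, with pairwise distances at least $1/2$, whose log-cardinality $I$ satisfies $cd\le I\le d$. For $d\ge9$ this follows from the Varshamov--Gilbert bound, which gives at least $2^{(d-1)/8}$ sign vectors of length $d-1$ at Hamming distance at least $(d-1)/8$ \citep[Lemma~2.9]{tsybakov}. For smaller $d$, take two opposite vectors. Put
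\[
\delta^2=c_0I/n,\qquad\mathcal U=\{\sqrt{1-\delta^2}\,u_0+\delta v:v\in\mathcal V\},
\]
where $c_0$ is small enough that $2\delta\le a_0$. Distinct $u,u'\in\mathcal U$ satisfy $\delta/2\le|u-u'|\le2\delta$ and $u^\top u'\ge0$.

\emph{Thinning.} Let $p_0\in(0,1/2]$ be twice the infimum of the entries of $F$. Write
\[
F=p_0F^{\rm unif}+(1-p_0)F^\circ,
\]
where every entry of $F^{\rm unif}$ is $1/4$. Then $F^\circ$ is a Lipschitz pair of probability vectors with entries bounded away from zero. We may generate each observation by drawing an independent label that selects one of the two components. Revealing the labels only gives the analyst more information.

\begin{lemma}\label{lem:guess}
Let $u$ be uniform on $\mathcal U$. If $c_0$ is small enough, every guess $\widehat u$ based on $n$ labelled observations from $\Pb_{u,F}$ satisfies $\Pb(\widehat u=u)\le e^{-I/4}$.
\end{lemma}

\begin{proof}
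For one labelled observation, the $\chi^2$ divergence between directions $u$ and $u_0$ is at most $C\,\E\{(u-u_0)^\top X\}^2\le C\delta^2$. So the likelihood ratio $\mathrm{LR}_u$ of the sample satisfies $\E_{u_0}\mathrm{LR}_u^2\le e^{Cn\delta^2}\le e^{I/2}$ for small $c_0$. By Cauchy--Schwarz,
\[
e^{-I}\sum_{u\in\mathcal U}\E_{u_0}\{\mathrm{LR}_u\one(\widehat u=u)\}\le(e^{I/2}e^{-I})^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rule}}

Take distinct $u,u'\in\mathcal U$. Put $D=|u-u'|$, $U=u^\top X$ and $U'=u'^\top X$. The pair $(U,U')$ has correlation $1-D^2/2$, so the conditional standard deviation of $U'$ given $U$ lies in $[D/2,D]$. Its joint density is therefore at least $c/D$ on the square $[t_0-D,t_0)\times(t_0,t_0+D]$, and this square has probability at least $cD$.

On the square the two maximizers differ. Hence $\Delta_j(U)+\Delta_j(U')\ge\min\{\Gamma(U),\Gamma(U')\}$ for every $j$. By Assumption~\ref{ass:margin}, this minimum is at most $cD/(4M)$ with probability at most $cD/2$. So for any rule, the regrets under $u$ and $u'$ sum to at least $c^2D^2/(8M)\ge2c'\delta^2$.

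At most one $u\in\mathcal U$ can therefore give $\widehat w$ a regret below $c'\delta^2$. Guess this direction when it exists. Lemma~\ref{lem:guess} shows that $\Pb_{u,F}\{\Reg(\widehat w)<c'\delta^2\}$ is at most $e^{-I/4}$ on average over $\mathcal U$. Since $I\asymp d$ and regret is nonnegative, both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:mixture}

We carry a parameter $r\ge1$ for later use. Theorem~\ref{thm:lower} needs only $r=1$.

\emph{Step 1: a perturbation that lowers the bound.} Let $\chi$ be a smooth probability density supported in $[1,2]$, and put $\psi(t)=\int\sin(\omega t)\chi(\omega)\,d\omega$. Then $\psi$ is an odd Schwartz function with $|\psi|\le1$. By the Riemann--Lebesgue lemma, $\int_0^\infty\psi=\int\omega^{-1}\chi(\omega)\,d\omega>0$.

Choose $\dot\pi\in\R^8$, summing to zero within each arm, along which the slopes $\dot\theta_j$ of the affine functions $\theta_j$ satisfy $\dot\theta_{j_+}<\dot\theta_{j_-}$. One choice is $F(t_0-a_0)-F(t_0+a_0)$. For $\epsilon,h\in(0,1]$ define
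\[
\eta(t)=\epsilon h^r\psi\{(t-t_0)/h\},\qquad F_1=F+\eta\,\dot\pi .
\]
For small $\epsilon$, the link $F_1$ takes values in $\Pi$, so $\Pb_{u,F_1}\in\mathcal M$. Let $\cL_0$ and $\cL_1$ be the bounds under $F$ and $F_1$. Neither depends on $u$. Pointwise,
\[
\max_j(\theta_j+\eta\dot\theta_j)\le\gamma+\eta\dot\theta_{j^*}+C\epsilon h^r\one(\Gamma\le C\epsilon h^r).
\]
With $\phi$ the standard normal density, Assumption~\ref{ass:margin} gives
\[
\cL_1-\cL_0\le\epsilon h^{r+1}\int\psi(y)\,\dot\theta_{j^*(t_0+hy)}\,\phi(t_0+hy)\,dy+C\epsilon^2h^{2r}.
\]
As $h\to0$, the integral tends to $\phi(t_0)(\dot\theta_{j_+}-\dot\theta_{j_-})\int_0^\infty\psi<0$, by dominated convergence. Since $2r\ge r+1$, there are $\epsilon_0,h_0>0$ such that
\begin{equation}\label{eq:sep}
\cL_0-\cL_1\ge c\,\epsilon h^{r+1}\qquad\text{for }\epsilon\le\epsilon_0,\ h\le h_0 .
\end{equation}

\emph{Step 2: near orthogonality.} Let $u,u'\in\mathcal U$ and $\omega,\omega'\in[1,2]$. Then
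\[
|\omega u+\omega'u'|^2\ge|\omega u-\omega'u'|^2=(\omega-\omega')^2+\omega\omega'|u-u'|^2\ge|u-u'|^2 .
\]
Write the product of two sines as a difference of cosines, and use the Gaussian characteristic function. This yields
\begin{equation}\label{eq:orth}
\big|\E\{\eta(u^\top X)\eta(u'^\top X)\}\big|\le h^2\exp\{-|u-u'|^2/(2h^2)\}.
\end{equation}

\emph{Step 3: indistinguishability.} Suppose $d>\sqrt n$ and $n$ is large. Take $\epsilon=\epsilon_0$ and $h^2=\delta^2/(16\log n)$, and draw $u$ uniformly from $\mathcal U$. Under $F_1$, place the whole perturbation in the uniform component:
\[
F_1=p_0(F^{\rm unif}+\eta\,\dot\pi/p_0)+(1-p_0)F^\circ .
\]
This is a proper mixture if $\epsilon_0$ is small. Let $\mathcal D$ consist of all labels and all observations drawn from $F^\circ$. The law of $(u,\mathcal D)$ is the same under both links.

Given $(u,\mathcal D)$, the remaining $n_1\le n$ observations are independent. Under $F$ they have a law $Q$ that does not involve $u$. Under $F_1$ they have a law $Q_u$ with $dQ_u/dQ=1+4\eta(u^\top x)\dot\pi_{ya.z}/p_0$. Since $\dot\pi$ sums to zero within arms,
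\[
\int\frac{dQ_u}{dQ}\frac{dQ_{u'}}{dQ}\,dQ=1+C\,\E\{\eta(u^\top X)\eta(u'^\top X)\}.
\]

Let $\chi^2_{\mathcal D}$ be the $\chi^2$ divergence from $Q^{n_1}$ of the mixture of $Q_u^{n_1}$ over the posterior of $u$ given $\mathcal D$. Then $1+\chi^2_{\mathcal D}$ is the mean of the $n_1$th power of the last display over two independent posterior draws $u,u'$. Unconditionally, $u$ may be regarded as the true direction and $u'$ as a guess. So $\Pb(u=u')\le e^{-I/4}$ by Lemma~\ref{lem:guess}. When $u\ne u'$, the right side of \eqref{eq:orth} is at most $n^{-2}$. Therefore
\[
1+\E\chi^2_{\mathcal D}\le e^{C/n}+e^{-I/4}e^{Cnh^2}.
\]
The right side tends to one, because $nh^2\lesssim I/\log n$ and $I\gtrsim\sqrt n$. The total variation distance between the two mixture laws of the data is at most $(\E\chi^2_{\mathcal D})^{1/2}$, and hence at most $1/4$ for large $n$.

\emph{Step 4: conclusion.} Validity gives $\widehat\ell\le\cL_1$ with probability at least $1/2$ under the $F_1$ mixture. The same event then has probability at least $1/4$ under the $F$ mixture. By \eqref{eq:sep}, the excess length for some $u$ is at least
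\[
(\cL_0-\cL_1)/4\gtrsim\{d/(n\log n)\}^{(r+1)/2}.
\]
For the parametric term, fix $u$ and take $h=h_0$ and $\epsilon=\epsilon_1/\sqrt n$. The $\chi^2$ divergence per observation is at most $C\epsilon_1^2/n$. For small $\epsilon_1$ the two sample laws are thus within $1/4$ in total variation, while $\cL_0-\cL_1\gtrsim n^{-1/2}$. This term also gives the theorem when $d\le\sqrt n$ or $n$ is bounded. \qed

\medskip
For the link \eqref{eq:example} with $\eta=0$, take $t_0=0$, $\dot\pi_{11.0}=1$, $\dot\pi_{01.0}=-1$, and all other entries of $\dot\pi$ zero. Then $\dot\theta_1=0<1=\dot\theta_4$, as required. Since $|\psi(t)|\le\min(2|t|,1)$, we have $|\eta(t)|\le2\epsilon\min(|t|,1)$. The $r$-H\"older norm of $\eta$ is $O(\epsilon)$. For small $\epsilon_0$ and $M\ge M_0(r)$, Section~\ref{sec:example} therefore shows that $F_1\in\mathcal F_r$. This proves Remark~\ref{rem:margin}.

\section{Proofs of Results in Section~\ref{sec:upper}}

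\subsection{Proof of Lemma~\ref{lem:kernel}}

Let $K$ have a smooth, real, even Fourier transform that equals one near zero and vanishes outside $[-1/2,1/2]$. This gives the moment conditions. Put $J_0(t)=(1+|t|)^{-4}$, and let $J$ be $J_0*K^2$, normalized to integrate to one. The inequalities
\[
(1+|y|)^{-4}J_0(t)\le J_0(t-y)\le(1+|y|)^4J_0(t)
\]
show that $J\asymp J_0$.

The Fourier transforms of $J$ and $K$ vanish outside $[-1,1]$. Let $\Psi$ be a Schwartz function whose transform equals one on that interval. For $g\in\{J,K\}$ we have $g=g*\Psi$, and hence $g^{(k+1)}=g^{(k)}*\Psi'$. The displayed upper bound and induction give $|g^{(k)}|\le C^{k+1}J_0$. It remains to take $B$ large. \qed

\subsection{Proof of Lemma~\ref{lem:poisson}}

For $g(t)=e^{zt}$ with $z\in\mathbb C$, the definition gives $g^\sharp(x)=\prod_{l\le N}(1+z\,x^\top\xi_l/m)$. For bounded $f$ we have $\E\prod_{l\le N}f(\xi_l)=\exp[m\{\E f(\xi)-1\}]$. So this product has mean $e^{zb^\top x}$. The product of two such terms, for $(z,x)$ and $(z',x')$, has mean
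\[
\exp(z\,b^\top x+z'\,b^\top x'+zz'\,x^\top Sx'/m).
\]

For $g\in\mathcal G$, let $\nu(dz)=(2\pi\mathrm i)^{-1}\sum_kg^{(k)}(0)z^{-k-1}dz$ on the circle $|z|=2C_g$. Then $g^{(k)}(t)=\int z^ke^{zt}\nu(dz)$, and $g^\sharp$ is the same mixture of the products above. Fubini's theorem applies because $\xi$ is bounded, and it gives unbiasedness. Expanding $\exp(zz'x^\top Sx'/m)-1$ in its power series gives
\[
\Var\Big\{\sum_ig_i^\sharp(x_i)\Big\}=\sum_{k\ge1}\frac1{m^kk!}\Big\|(S^{1/2})^{\otimes k}\sum_ig_i^{(k)}(b^\top x_i)\,x_i^{\otimes k}\Big\|^2 .
\]
Finally, $\|(S^{1/2})^{\otimes k}\|_{\rm op}\le\sigma^k$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}(i)}

Define
\[
\zeta=\frac{\sigma^2B^2}{mh^2}=\frac{c_r\log n}{4\bar d},\qquad\varrho_n=5\zeta\sqrt{\bar d\log n}.
\]
Then $e^{4\zeta\bar d}=n^{c_r}\le n^{1/8}$ and $\varrho_n\le n^{-1/4}\log n$. We take $n_0\ge12$, so that $\bar d\le n\le9m$. All constants in this subsection are absolute.

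\emph{Case 1: $\|S\|_{\rm op}>\sigma^2$.} Let $e$ be a leading unit eigenvector of $S$. The variables $(e^\top\xi_i)^2$ from the evaluation sample lie in $[0,4\bar d]$ and have mean $\|S\|_{\rm op}>50$. On $\mathcal E$ their average is at most $25$. Chebyshev's inequality gives $\Pb(\mathcal E)\le16\bar d/(m\sigma^2)\le\beta/4$. Hence $\Pb(\widehat\ell_1>\cL)\le\beta/4$.

\emph{Case 2: $S\preceq\sigma^2I_d$.} We may analyze $\widehat W$ with an unlimited supply of the $\xi_l$, since $\widehat\ell_1=-1$ when $N>2m$. Condition on $\rho$ and on evaluation covariates satisfying $\mathcal E$. Put $g_i=\sum_jR_{ij}w_j-\tau q$.

By Lemma~\ref{lem:kernel}, $|w_j^{(k)}|\le\{B/(2h)\}^kw_j$. Since $q=\sum_{j\ne l}w_jw_l$, Leibniz's rule gives $|q^{(k)}|\le(B/h)^kq$. Also $\sum_jw_j^{(k)}=0$ for $k\ge1$, so we may subtract a common number from all the $R_{ij}$ without changing $g_i^{(k)}$. Subtracting $\gamma(X_i)$ gives the first bound below. For the second, subtract the $R_{ij}$ with the largest weight at $T_i$, and use $1-\max_jw_j\le q$. Thus, for $k\ge1$,
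\begin{equation}\label{eq:deriv}
\big|\E\{g_i^{(k)}(T_i)\mid X_i\}\big|\le(B/h)^ks(X_i),\qquad|g_i^{(k)}(T_i)|\le5(B/h)^kq(T_i).
\end{equation}

By Lemma~\ref{lem:poisson}, $\widehat W$ has conditional mean $\bar\gamma-\bar s$, where $\bar\gamma=m^{-1}\sum_i\gamma(X_i)$. Its conditional variance is bounded by the sum of three terms:
\begin{itemize}
\item the variance of $m^{-1}\sum_ig_i(T_i)$, which is at most $9/m$;
\item the terms $i=l$ in Lemma~\ref{lem:poisson}, which contribute at most
\[
25m^{-2}\sum_iq(T_i)^2e^{\zeta|X_i|^2}\le25n^{1/8}\bar s/(m\tau)\lesssim n^{-1/8}(n^{-1}+\bar s^{\,2});
\]
\item the terms $i\ne l$, which contribute at most $(e^{\varrho_n}-1)\bar s^{\,2}$, by conditional independence and the first bound in \eqref{eq:deriv}.
\end{itemize}
This proves \eqref{eq:self}. By Chebyshev's inequality, the conditional probability that $\widehat W>\bar\gamma+\kappa/\sqrt n$ is at most
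\[
\frac{C(n^{-1}+n^{-1/8}\bar s^{\,2})}{(\bar s+\kappa/\sqrt n)^2}\le\frac C{\kappa^2}+Cn^{-1/8}.
\]
Unconditionally, $\Pb(\bar\gamma>\cL+\kappa/\sqrt n)\le C/\kappa^2$. So $\Pb(\widehat\ell_1>\cL)\le C/\kappa^2+Cn_0^{-1/8}$.

In both cases $\E R_j\le\cL$, so $\Pb(\max_j\Pb_nR_j-\kappa/\sqrt n>\cL)\le32/\kappa^2$. Taking $\kappa$ and $n_0$ large proves the claim. \qed

\subsection{Calculations in the Working Model}\label{app:model}

Let $\Pb\in\mathcal P_r$, with tuning \eqref{eq:tuning}. Constants may now depend on $(r,M,\beta)$. All errors to be bounded are at most a constant, so we may assume that $n$ is large. Note that
\[
h^2\asymp n^{-1/2}+d/(n\log n)\to0 .
\]
The event $N>2m$ has probability at most $e^{-m/3}$. It adds a negligible term to each bound, and we ignore it.

An $m\times d$ standard Gaussian matrix has operator norm above $\sqrt m+\sqrt d+y$ with probability at most $e^{-y^2/2}$ \citep{davidson}. In particular, $\Pb(|X|^2>4\bar d)\le e^{-\bar d/2}$. Conditioning on an independent copy $X'$ then gives
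\[
\Pb\big(|X^\top X'|>5\sqrt{\bar d\log n}\big)\lesssim n^{-3}.
\]
Together these bounds imply $\Pb(\mathcal E^c)\lesssim n^{-1}$.

We have $S\preceq I_d$. By invariance under orthogonal maps that fix $u$, $b$ is a multiple of $u$. Assumption~\ref{ass:signal} and the tail bound give $1/(2M)\le|b|\le1$. The density $p$ of $T$ is therefore bounded, and is bounded away from zero on $[-M,M]$.

From now on, we write $\theta_j,\Delta_j,\Gamma,j^*$ as functions of $T$. The functions $G_j=\theta_jp$ have bounded $r$-H\"older norms. On each of $(-\infty,-M]$ and $[M,\infty)$, we have $\Gamma\ge1/M$ and $j^*$ is constant. The set $\{|t|\le M:\Gamma(t)\le y\}$ has length $O(y)$.

\begin{lemma}\label{lem:var}
Let $g_i=\sum_jR_{ij}f_j$ for fixed $f_j\in\mathcal G$, and put $\mu_k(T_i)=\E\{g_i^{(k)}(T_i)\mid X_i\}$. Suppose that $|g_i^{(k)}|\le(B/h)^kQ$ and $|\mu_k|\le(B/h)^kH$ for $k\ge1$, where $Q$ and $H$ are nonrandom functions bounded by $C/h$. Then
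\begin{align*}
\Var\Big\{\frac1m\sum_ig_i^\sharp(X_i)\Big\}\lesssim{}&\frac{1+\E g_1(T_1)^2+n^{c_r}\E Q(T)^2+[\E\{\mu_1(T)U\}]^2}n\\
&+\frac{[\E\{\mu_2(T)U^2\}]^2+d\{\E\mu_2(T)\}^2}{n^2}+\varrho_n^3\{\E H(T)\}^2 .
\end{align*}
\end{lemma}

\begin{proof}
The conditional mean given the evaluation sample has variance at most $\E g_1(T_1)^2/m$. It remains to take expectations in Lemma~\ref{lem:poisson}.

The terms $i=l$ contribute at most $m^{-1}\E\{Q(T)^2e^{\zeta|X|^2}\}$. On $\{|X|^2\le4\bar d\}$, the exponential is at most $n^{c_r}$. The complement contributes $O(n^{-1})$ by Cauchy--Schwarz, since it has probability at most $e^{-\bar d/2}$ and $\E e^{2\zeta|X|^2}=(1-4\zeta)^{-d/2}\le n^{c_r}$.

For $i\ne l$, the term of order $k$ contributes at most $(\sigma^2/m)^k\|\E\{\mu_k(T)X^{\otimes k}\}\|^2/k!$. For $k=1$, the squared norm is $[\E\{\mu_1(T)U\}]^2$. For $k=2$, it is $[\E\{\mu_2(T)U^2\}]^2+(d-1)\{\E\mu_2(T)\}^2$.

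With $y=\zeta|X^\top X'|$, the terms $k\ge3$ sum to at most $\E\{H(T)H(T')\min(y^3,1)e^y\}$. The event $y\le\varrho_n$ contributes at most $C\varrho_n^3\{\E H(T)\}^2$. Its complement has probability $O(n^{-3})$, and $\E e^{2y}\le2(1-4\zeta^2)^{-d/2}\le C$. By Cauchy--Schwarz, the complement contributes $O(h^{-2}n^{-3/2})=O(n^{-1})$.
\end{proof}

We measure the error of the selector by
\[
\Lambda=\int_{-M}^M\Delta_{\rho(t)}(t)\,dt+\one\{\rho(M)\ne j^*(M)\}+\one\{\rho(-M)\ne j^*(-M)\}.
\]
The integral of $\Delta_{\rho(t)}(t)$ against any probability density bounded by a constant is $O(\Lambda)$.

\begin{lemma}\label{lem:pilot}
$\E\Lambda\lesssim h^{2r}+n^{-1/2}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:poisson}, $\E\widehat G_j=K_h*G_j$. This differs from $G_j$ by $O(h^r)$ uniformly.

Apply Lemma~\ref{lem:var} with $g_i=R_{ij}K_h(t-\cdot)$ and $Q=H=2J_h(t-\cdot)$. Here $\E g_1(T_1)^2$ and $\E Q(T)^2$ are $O(1/h)$, and $\E H(T)=O(1)$. The functions $y\mapsto y^lG_j(y)$ are Lipschitz for $l=0,1,2$. One integration by parts therefore gives $|\E\{\mu_k(T)U^l\}|\lesssim h^{1-k}$ for $k=1,2$. Consequently,
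\[
\Var\{\widehat G_j(t)\}\lesssim\frac{n^{1/8}}{nh}+\frac d{n^2h^2}+\varrho_n^3\lesssim n^{-5/8}.
\]

Put $y_0=C(h^r+n^{-5/16})$ with $C$ large. Suppose $|t|\le M$ and $\Delta_j(t)\ge y_0$. The event $\rho(t)=j$ requires $\widehat G_j(t)\ge\widehat G_{j^*(t)}(t)$. By Chebyshev's inequality, it has probability $O\{n^{-5/8}/\Delta_j(t)^2\}$. Since $\Delta_j\ge\Gamma$ for $j\ne j^*$,
\[
\E\Delta_{\rho(t)}(t)\lesssim y_0\one\{\Gamma(t)\le y_0\}+\frac{n^{-5/8}}{\max\{\Gamma(t),y_0\}}.
\]
By the margin condition, the integral of the right side over $[-M,M]$ is $O(y_0^2+n^{-5/8}\log n)$. Finally, $\Gamma(\pm M)\ge1/M>y_0$, so each indicator in $\Lambda$ has mean $O(n^{-5/8})$.
\end{proof}

\begin{lemma}\label{lem:slack}
Let $s_0=\E\{\sum_jw_j(T)\Delta_j(T)\mid\rho\}$. Then $s_0\lesssim h^2+\Lambda$ and $\E\{q(T)\mid\rho\}\lesssim\sqrt{s_0}$. In particular, $\E s_0\lesssim h^2$.
\end{lemma}

\begin{proof}
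Let $C_1$ be a common Lipschitz constant for $\Gamma$, the $\Delta_j$ and all differences $\theta_j-\theta_l$. For all $j,t,y$,
\begin{equation}\label{eq:shift}
\Delta_j(t+y)\le2\Delta_j(t)+C_1|y|\,\one\{\Gamma(t+y)\le2C_1|y|\}.
\end{equation}
Indeed, if $\Gamma(t)\le C_1|y|$, the indicator equals one and the Lipschitz bound suffices. Otherwise, either $j=j^*(t)$ and $\Delta_j(t+y)=0$, or $\Delta_j(t)>C_1|y|$ and $\Delta_j(t+y)\le2\Delta_j(t)$.

By \eqref{eq:shift} and the margin condition,
\[
s_0=\iint J_h(y)\,\Delta_{\rho(t)}(t+y)\,p(t+y)\,dt\,dy\lesssim\Lambda+\int y^2J_h(y)\,dy\lesssim\Lambda+h^2 .
\]
Next, $q\le2(1-w_{j^*})$, so $q\Gamma\le2\sum_jw_j\Delta_j$. Hence $\E\{q(T)\mid\rho\}\le My+2s_0/y$ for every $y>0$, and we optimize over $y$. The last claim follows from Lemma~\ref{lem:pilot} and $h^2\gtrsim n^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(ii)}

By Lemma~\ref{lem:slack}, $\E\bar s\lesssim h^2+\tau h\lesssim h^2$. On $\mathcal E$, the statistic $\widehat W$ has conditional mean $\bar\gamma-\bar s$. By \eqref{eq:self}, its conditional standard deviation is $O(n^{-1/2}+\bar s)$. Since $\cL-\widehat\ell\le2$,
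\[
\E(\cL-\widehat\ell)_+\lesssim\Pb(\mathcal E^c)+\E|\cL-\bar\gamma|+n^{-1/2}+\E\bar s\lesssim\frac1{\sqrt n}+\frac d{n\log n}.
\]
If the link is not informative, then $\cL=\E R_j$ for some $j$. Step~4 then bounds the excess length by $(\kappa+2)/\sqrt n$. \qed

\section{Proof of Theorem~\ref{thm:est}}

\emph{Lower bounds.} Appendix~\ref{app:mixture}, applied to \eqref{eq:example}, gives two mixtures over $\mathcal P_r$ within $1/4$ of each other in total variation. The functional $\cL$ is constant under each. The two values differ by at least a constant multiple of the larger of $n^{-1/2}$ and $\{d/(n\log n)\}^{(r+1)/2}$. The two mixture risks of any estimator sum to at least $3/4$ of this difference. For rule-based statistics, Theorem~\ref{thm:rule} adds the term $d/n$ when $d\ge2$. When $d=1$ that term is dominated by $n^{-1/2}$.

\emph{Bias of $\widetilde W$.} We use the conventions of Appendix~\ref{app:model} and condition on $\rho$. Put $D_j=K_h*G_j-G_j$. Since $K$ is even, $\E(\widetilde W\mid\rho)=\int(K_h*G_{\rho(t)})(t)\,dt$. Thus
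\[
\E(\widetilde W\mid\rho)-\cL=-\int\Delta_{\rho(t)}(t)p(t)\,dt+\int D_{j^*(t)}(t)\,dt+\int\{D_{\rho(t)}(t)-D_{j^*(t)}(t)\}\,dt .
\]
The first term is $O(\Lambda)$.

For the second term, let $\bar G_j(t)=\int_{-\infty}^tG_j$. Then $D_j$ is the derivative of $K_h*\bar G_j-\bar G_j$. This difference is uniformly $O(h^{r+1})$, because $\bar G_j$ has bounded $(r+1)$-H\"older norm. So the integral of $D_j$ over any interval is $O(h^{r+1})$. By Appendix~\ref{app:prelim}, $j^*$ has a bounded number of pieces, and the second term is $O(h^{r+1})$.

For the third term, note that $\|D_j\|_\infty\lesssim h^r$ and $\|D_j\|_1\lesssim1$. Splitting according to whether $\Gamma\le h$ shows that $\{|t|\le M:\rho(t)\ne j^*(t)\}$ has length $O(h+\Lambda/h)$. Outside $[-M,M]$, the integrand vanishes unless $\Lambda\ge1$. The conditional bias is therefore $O(h^{r+1}+\Lambda)$. By Lemma~\ref{lem:pilot}, its mean absolute value is $O(h^{r+1}+n^{-1/2})$.

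\emph{Variance of $\widetilde W$.} We have $|v_j|\le Bw_j$, $\sum_jv_j=1$, and $|v_j^{(k)}|\le(B/h)^kw_j$ for $k\ge1$. The argument for \eqref{eq:deriv} shows that Lemma~\ref{lem:var} applies with $Q=4q$ and $H=\sum_jw_j\Delta_j$. Given $\rho$, we have $\E H=s_0$ and $\E Q^2\lesssim\sqrt{s_0}$. Since $H$ is bounded, Cauchy--Schwarz gives $\E(H|U|^l)\lesssim\sqrt{s_0}$ for $l=1,2$. The conditional standard deviation is thus at most a constant times
\[
\frac1{\sqrt n}+n^{(c_r-1)/2}s_0^{1/4}+\frac{\sqrt{s_0}}{h\sqrt n}+\frac{\sqrt{s_0}+\sqrt d\,s_0}{nh^2}+\varrho_n^{3/2}s_0 .
\]
This is increasing and concave in $s_0$, and $\E s_0\lesssim h^2$. Its mean is therefore at most a constant times
\[
n^{-1/2}+(n^{c_r-1}h)^{1/2}+(nh)^{-1}+\sqrt d/n+\varrho_n^{3/2}h^2 .
\]
The last three terms are $O(n^{-1/2})$, since $h\gtrsim n^{-1/4}$, $d\le n$, $\varrho_nh^2\lesssim\sqrt{(\log n)/n}$ and $\varrho_n\log n\lesssim1$. If $h\le n^{-c_r}$, the second term is at most $n^{-1/2}$. Otherwise it is at most $h^{r+1}$, because $c_r(2r+3)\le1$. Hence
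\[
\E|\widetilde\cL-\cL|\lesssim n^{-1/2}+h^{r+1}\lesssim n^{-1/2}+\{d/(n\log n)\}^{(r+1)/2}.
\]

\emph{A rule attaining $d/n$.} Let $\widehat b$ be the mean of $m$ copies of $\xi$ from the second part. Average $R_{i,\rho(\widehat b^\top X_i)}$ over $m$ other observations from that part. This statistic is rule-based, and its conditional standard deviation is $O(n^{-1/2})$. It remains to bound the regret of its rule.

Put $D=|\widehat b-b|$, so that $\E D^2\le d/m$. The event $D>1/(4M)$ has probability $O(d/n)$. Off this event, condition on $(\rho,\widehat b)$ and apply \eqref{eq:shift} with $t=\widehat b^\top X$ and $y=T-t$. The first term has mean $O(\Lambda)$, because $t$ has a bounded density.

For the second term, $|y|\le D(|U|+|U^\perp|)$ for a standard normal $U^\perp$ independent of $U$. On $\{|U|\le M\}$, conditioning on $U^\perp$ and using the margin condition gives a contribution $O(D^2)$. On $\{|U|>M\}$ we have $\Gamma\ge1/M$, so the indicator is at most $2C_1M|y|$ and the contribution is again $O(D^2)$. The expected regret is therefore $O(\E\Lambda+d/n)=O(n^{-1/2}+d/n)$. \qed

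\end{document}
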